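# Robust-to-Dynamics Linear Programming with Few Inspection Times

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robust-to-dynamics linear program requires a trajectory of a linear system to lie in a polytope at every time step. We ask how many time steps must be inspected if they are chosen before the system and the polytope are known, and if passing the inspection must keep the trajectory within $\gamma$ times the polytope up to time $r$. For origin-symmetric polytopes in $\mathbb R^n$, we prove three results on the least such number. (i) For fixed $n$ and $\gamma>1$, it is $\Theta(\log r)$ if $n=2,3$, and $\Theta(\log^2 r)$ if $n\ge4$. (ii) For fixed $n\ge2$, $\gamma=1+\varepsilon$ with $\varepsilon$ small, and $r\ge\varepsilon^{-\lfloor n/2\rfloor}$, it equals $\varepsilon^{-\lfloor n/2\rfloor/2}$ times a factor of order between $\log r$ and $\log^2r$. (iii) As $n$ grows, it is polynomial in $n$ and $\log r$ if and only if $\gamma=\Omega(\sqrt n)$. No stability is assumed. The $O(\log^2 r)$ bounds also hold for a single infinite set of times that approximates the infinite-horizon feasible set.**

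***Index Terms*— Robust optimization, linear programming, invariant sets, linear recurrences, sampling discretization.**

## I. Introduction

Robust-to-dynamics optimization concerns decisions that have to stay feasible while a dynamical system moves them. Its basic instance, introduced by Ahmadi and Günlük [1], is the *robust to linear dynamics linear program* (R-LD-LP)

$$\min_x\{c^Tx:\ G^kx\in P,\ k=0,1,2,\ldots\},\tag{1}$$

where $P\subset\mathbb R^n$ is a polytope and $G\in\mathbb R^{n\times n}$. The usual approach keeps the constraints for $k=0,\ldots,r$ and bounds the horizon $r$ after which the others are redundant [1]–[4]. If the spectral radius $\rho(G)$ is less than one and the origin is interior to $P$, such an $r$ can be computed in polynomial time [2, Theorem 2.7]. However, $r$ itself can be exponentially large.

Our goal is to find out how many of these time steps matter once a small violation is tolerated. We require the retained times to be chosen *without knowledge of $G$, $P$, or $c$*. This is the relevant requirement when $G$ is uncertain, when it is still to be designed, or when one inspection calendar must serve many systems. Let $N(n,\gamma,r)$ be the least number of times that control all violations up to time $r$ within a factor $\gamma$, for origin-symmetric $P$. Our results are as follows, with $d=\lfloor n/2\rfloor$.

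| Regime | $N(n,\gamma,r)$ | Theorem |
|---|---|---|
| $n\ge2$ fixed, $\gamma=1+\varepsilon$, $\varepsilon$ small, $r\ge\varepsilon^{-d}$ | $\Omega(\varepsilon^{-d/2}\log r)$ and $O(\varepsilon^{-d/2}\log^2r)$ | 3.1 |
| $n\in\{2,3\}$ and $\gamma>1$ fixed | $\Theta(\log r)$ | 4.1 |
| $n\ge4$ and $\gamma>1$ fixed | $\Theta(\log^2r)$ | 4.1 |
| $n\to\infty$ | polynomial in $n,\log r$ iff $\gamma=\Omega(\sqrt n)$ | 5.1 |

The first row leaves a gap of a factor $\log r$, which we do not close. The upper bound in the second row is explicit, and the others use a random choice of times. We count constraints and make no claim about bit complexity.

The closest work we know of is in approximation theory. Kashin, Konyagin, and Temlyakov [5] discretize the uniform norm on a given $n$-dimensional space, and show that a constant factor can require exponentially many points. Dai and Temlyakov [6] construct point sets that serve many subspaces at once, for integral norms and a given dictionary. Chen and Price [7] and Erdélyi, Musco, and Musco [8] study nonuniform sampling of exponential sums in the $L^2$ norm. Our problem requires the uniform norm, for all frequencies and all rates of growth or decay simultaneously. To our knowledge, the question has not been posed in this form, and the exponent $d/2$ and the jump at dimension four are new. The threshold $\sqrt n$ combines our sampling theorem with known tools, which are credited in Section V.

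## II. Inspection Schedules for R-LD-LP

For a set $K$ of nonnegative integers, let

$$\mathcal S(K):=\{x\mid G^kx\in P\ \ \forall k\in K\}.$$

We write $\mathcal S_r$ for $\mathcal S(\{0,\ldots,r\})$ and $\mathcal S$ for the feasible set of (1). All polytopes contain the origin in their interior, and $P$ is *symmetric* if $P=-P$. Throughout, $r\ge2$ and $\gamma>1$.

A set $K\subseteq\{0,\ldots,r\}$ is an *$(n,\gamma,r)$-schedule* if

$$\mathcal S(K)\subseteq\gamma\,\mathcal S_r$$

for every $G\in\mathbb R^{n\times n}$ and every symmetric polytope $P$. The least size of such a set is $N(n,\gamma,r)$.

A schedule bounds (1) from both sides with one LP. Indeed, suppose that $\mathcal S=\mathcal S_r$ and that $\hat x$ minimizes $c^Tx$ over $\mathcal S(K)$. Then $\hat x/\gamma$ is feasible for (1), and the optimal value lies between $c^T\hat x$ and $c^T\hat x/\gamma$.

Inspecting at the powers of two is a natural first attempt, but it fails.

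*Example 2.1:* Let $h\ge3$ be odd, and take

$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad G=\Big(1-\frac1h\Big)\begin{bmatrix}J&J\\0&J\end{bmatrix},\qquad P=[-1,1]\times[-h,h]^3.$$

For $x=(0,0,0,1)^T$, the first coordinate of $G^kx$ is $k(1-1/h)^k\sin(\pi k/2)$, and the others stay in $[-h,h]$. So $x$ passes inspection at time 1 and at every even time. At time $h$, it violates a constraint by a factor of at least $h/4$.

This leaves three questions:

1) How does the size of a schedule depend on the accuracy?
2) Can a better choice of $O(\log r)$ times succeed?
3) What can polynomially many times achieve in high dimension?

They are taken up in Sections III, IV, and V, respectively.

### A. Some reductions

A sequence has *order $n$* if it has the form $u_k=a^TG^kx$ with $a,x\in\mathbb R^n$ and $G\in\mathbb R^{n\times n}$. Equivalently, it satisfies a real linear recurrence with monic characteristic polynomial of degree $n$. Orders add under sums, and a sequence of order $n$ also has order $n+1$.

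*Lemma 2.1:* A set $K\subseteq\{0,\ldots,r\}$ is an $(n,\gamma,r)$-schedule if and only if every sequence of order $n$ satisfies

$$\max_{0\le k\le r}|u_k|\le\gamma\max_{k\in K}|u_k|.\tag{2}$$

*Proof:* If (2) holds, write $P=\{y\mid |a_i^Ty|\le1\ \forall i\}$ and apply (2) to each sequence $a_i^TG^kx$. If (2) fails, scale $x$ so that $|u_k|\le1$ on $K$ and $|u_k|>\gamma$ for some $k\le r$. Let $P$ be the intersection of $\{|a^Ty|\le1\}$ with a centered cube containing $x,\ldots,G^rx$. Then $x\in\mathcal S(K)\setminus\gamma\mathcal S_r$. ∎

Symmetry can be replaced by a bound on asymmetry.

*Lemma 2.2:* Suppose $-P\subseteq\kappa P$, $\kappa\varepsilon<1$, and $K$ is an $(n+1,1+\varepsilon,r)$-schedule. Then $\mathcal S(K)\subseteq\frac{1+\varepsilon}{1-\kappa\varepsilon}\mathcal S_r$.

*Proof:* Write $P=\{y\mid a_i^Ty\le1\ \forall i\}$ and let $x\in\mathcal S(K)$. Let $t$ be the maximum of $a_i^TG^kx$ over all $i$ and all $k\le r$, and fix an $i$ attaining it. The sequence $a_i^TG^kx+\kappa t$ has order $n+1$ and is nonnegative for $k\le r$. By (2), $(1+\kappa)t\le(1+\varepsilon)(1+\kappa t)$, which gives the claim. ∎

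Some such bound is necessary when $n\ge3$. A multiple of $1-(k-h)^2$ can violate a one-sided constraint by any factor at time $h$ and satisfy it at all other times.

### B. From wide peaks to sparse schedules

Call a sequence of order $n$ *generic* if it comes from an invertible $G$ whose $n$ eigenvalues have distinct squares. Such matrices are dense, so it is enough to verify (2) for generic sequences. Generic sequences extend to all $k\in\mathbb Z$, and they remain generic under shifts and time reversal.

We say that $u$ *peaks at $h$* if $u_h=1$ and $|u_k|\le1$ for $0\le k\le2h$. Its *near-peak set* is then

$$E:=\{k\in\{0,\ldots,2h\}\mid |u_k|\ge1/\gamma\}.$$

A number $\beta\in(0,1]$ is a *peak density* for $(n,\gamma)$ if $|E|\ge\beta(h+1)$ for every $h\ge0$ and every generic sequence of order $n$ that peaks at $h$.

*Theorem 2.3:* Let $\beta$ be a peak density for $(n,\gamma)$. Then, with absolute implied constants:

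(i) $N(n,\gamma,r)=O(n\beta^{-1}\log^2r)$.

(ii) There is an infinite set $K$, with $O(n\beta^{-1}\log^2r)$ elements in $[0,r]$ for every $r$, such that $\mathcal S\subseteq\mathcal S(K)\subseteq\gamma\mathcal S$ for every $G\in\mathbb R^{n\times n}$ and every symmetric polytope $P$.

*Proof:* We first find a sparse set that meets all near-peak sets, using the standard union bound over sign patterns.

- **Counting near-peak sets.** By Warren's theorem, $s$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(8eDs)^\nu$ sign vectors in $\{-,0,+\}^s$; see [9, Section 5]. The terms $u_0,\ldots,u_{2h}$ are polynomials of degree at most $2h+1$ in the $n$ initial values and the $n$ recurrence coefficients. The signs of $\gamma^2u_k^2-1$ determine $E$. Hence there are at most $(2h+3)^{20n}$ near-peak sets for each $h$.

- **Choosing the times.** Put each $k\ge0$ in $K$ independently with probability
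$$\min\Big\{1,\ \frac{72n}{\beta}\cdot\frac{\log(k+3)}{k+3}\Big\}.$$
This is nonincreasing in $k$, so a given near-peak set is missed with probability at most $(2h+3)^{-24n}$. The probability that any of them is missed is at most $\sum_{h\ge0}(2h+3)^{-4}<1/2$.

  For $j\ge1$, the mean and variance of $|K\cap[0,2^j]|$ are at most $\mu_j=Cn\beta^{-1}j^2$, for an absolute $C\ge1$. By Chebyshev's inequality, the probability that this count exceeds $4\mu_j$ for some $j$ is at most $\sum_j1/(9j^2)<1/2$. Fix a set $K$ for which neither event occurs.

- **Finite horizons.** Let $K_r=K\cap[0,r]$. We claim that $K_r\cup(r-K_r)$ is a schedule. Let $u\ne0$ be generic, and let $h$ maximize $|u_k|$ on $\{0,\ldots,r\}$. Reversing time if necessary, assume $h\le r/2$. Then $u/u_h$ peaks at $h$, and $K_r$ meets its near-peak set. This proves (2), and hence (i).

- **The infinite horizon.** Add to $K$ the blocks $\{2^j,\ldots,2^j+n-1\}$, $j\ge0$, which preserves the size bound. It suffices to prove $\sup_k|u_k|\le\gamma\sup_{k\in K}|u_k|$ for every $u\ne0$ of order $n$.

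  If $\rho(G)<1$ and $u$ is generic, the left supremum is attained at some $h$, and the near-peak set gives the inequality. It extends to all $G$ with $\rho(G)<1$, since the sequence then depends continuously on $G$ in the supremum norm.

  In general, consider the minimal characteristic polynomial of $u$. If its roots have modulus at most one, apply the previous case to $t^ku_k$ and let $t\uparrow1$. Otherwise, write it as $(z-\lambda)f(z)$ with $|\lambda|>1$. Applying $f$ of the shift operator to $u$ gives a nonzero multiple of $\lambda^k$, expressed as a fixed linear combination of $u_k,\ldots,u_{k+n-1}$. So $u$ is unbounded on the added blocks, and the inequality holds trivially. ∎

## III. A Schedule for Any Accuracy

*Theorem 3.1:* Fix $n\ge2$ and let $d=\lfloor n/2\rfloor$. With implied constants depending only on $n$:

(i) For $0<\varepsilon\le1$, there is a peak density $\beta=\Omega(\varepsilon^{d/2})$ for $(n,1+\varepsilon)$. Hence both parts of Theorem 2.3 apply, and
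$$N(n,1+\varepsilon,r)=O(\varepsilon^{-d/2}\log^2r).$$

(ii) If $\varepsilon$ is small enough in terms of $n$ and $r\ge\varepsilon^{-d}$, then
$$N(n,1+\varepsilon,r)=\Omega(\varepsilon^{-d/2}\log r).$$

The proof of (i) has three steps:

- A short shift that moves every phase by at most $\delta$ lowers a peak by only $O(\delta^2)$, even if eigenvalues nearly coincide.
- By the pigeonhole principle, such shifts have density at least $\delta^{d+1}$. This is one factor of $\delta$ short.
- We recover this factor from the convexity of an envelope. Either the envelope is nearly flat, which permits longer shifts, or the phases satisfy an approximate integer relation, which makes good shifts more frequent.

Let $u$ be generic and peak at $h$. Set $H=\lfloor h/2\rfloor$ and $v_s=u_{h+2s}$, so that $v_0=1$ and $|v_s|\le1$ for $|s|\le H$. The sequence $v$ is a combination of geometric sequences whose ratios are the squared eigenvalues of $G$. These consist of $\nu\le d$ conjugate pairs $e^{\alpha_j\pm2\pi i\theta_j}$ and $n-2\nu$ positive numbers.

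Write $\theta=(\theta_1,\ldots,\theta_\nu)$, and let $\|\cdot\|$ denote the $\ell_\infty$ distance to the nearest integer vector (zero if $\nu=0$). Define

$$B(L,\delta):=\{s\in\mathbb Z\mid 0\le s\le L,\ \|s\theta\|\le\delta\}.$$

*Lemma 3.2:* Let $C_n=1024\,n^25^n$ and $0<\delta\le1$. If $s\in B(\delta H,\delta)$, then $v_s$ and $v_{-s}$ are at least $1-C_n\delta^2$.

*Proof:* The claim is trivial if $\delta>1/(16n)$. Otherwise let $\ell=\lfloor1/(8n\delta)\rfloor\ge1/(16n\delta)$, and put $w_l=v_{ls}$. Then $|w_l|\le1$ for $|l|\le2n\ell$. Moreover, $w_l=\sum_{j=1}^n\xi_j\mu_j^l$, where $\mu_j\ne0$ and $|\arg\mu_j|\le2\pi\delta\le1/\ell$.

For a Laurent polynomial $f$, let $|f|_1$ be the sum of the moduli of its coefficients. Put

$$\phi(z)=\Big(\frac{1+z+\cdots+z^{\ell-1}}{\ell}\Big)^2,\qquad \Delta(z)=z-2+z^{-1}.$$

Then $|\phi|_1=1$ and $|\Delta\phi|_1=4/\ell^2$. If $|\mu|\ge1$ and $|\arg\mu|\le1/\ell$, each of $1,\mu,\ldots,\mu^{\ell-1}$ has real part at least $\cos1>1/2$, so $|\phi(\mu)|\ge1/4$.

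Let $F_j(z)=\phi(z)/\phi(\mu_j)$ if $|\mu_j|\ge1$, and $F_j(z)=\phi(1/z)/\phi(1/\mu_j)$ otherwise. Then $F_j(\mu_j)=1$, $|F_j|_1\le4$, and $|\Delta F_j|_1\le16/\ell^2$. Consequently,

$$F:=1-\prod_{j=1}^n(1-F_j)=\sum_{j=1}^nF_j\prod_{i<j}(1-F_i)$$

equals 1 at every $\mu_j$ and satisfies $|\Delta F|_1\le4\cdot5^n/\ell^2$.

Write $\Delta F=\sum_lf_lz^l$, where only exponents $|l|\le2n\ell$ occur. Since $\Delta F$ and $\Delta$ agree at each $\mu_j$,

$$(1-v_s)+(1-v_{-s})=-\sum_lf_lw_l\le\frac{4\cdot5^n}{\ell^2}\le C_n\delta^2.$$

Both terms on the left are nonnegative, so each is at most $C_n\delta^2$. ∎

The next lemma uses Khinchin's flatness theorem [10, Chapter VII]: there is $\omega=\omega(n)\ge1$ such that every convex body of dimension at most $n$ without integer points has width at most $\omega$ with respect to some nonzero integer linear functional.

*Lemma 3.3:* Let $0<\delta\le1/2$.

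(a) For every $L\ge0$, we have $|B(L,\delta)|\ge L\delta^\nu$.

(b) Let $\nu\ge1$, $H>2\omega$, and $\eta>0$. Suppose there are $y\in\mathbb R^\nu$ and a closed interval $I$ of length $H/2$ such that $\|s\theta-y\|>\eta/10$ for all integers $s\in I$. Then
$$|B(\delta H/\eta,\delta)|\ge\frac{H\delta^\nu}{14\omega}.$$

*Proof:* Consider the cubes $s\theta+[0,\delta]^\nu$ in the torus $\mathbb R^\nu/\mathbb Z^\nu$, for integers $0\le s\le L$. If they all lie in a set of measure at most $\sigma$, some point belongs to at least $L\delta^\nu/\sigma$ of them. Subtracting the smallest of the corresponding indices from each gives

$$|B(L,\delta)|\ge L\delta^\nu/\sigma.\tag{3}$$

Taking $\sigma=1$ proves (a).

For (b), the body $\{(s,z)\in I\times\mathbb R^\nu\mid |s\theta-y-z|_\infty\le\eta/10\}$ contains no integer point. By flatness, some nonzero $(p_0,p)\in\mathbb Z\times\mathbb Z^\nu$ satisfies

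$$\frac H2\,|p_0+p^T\theta|+\frac\eta5\sum_j|p_j|\le\omega.$$

Since $H>2\omega$, we have $p\ne0$. For $L=\delta H/\eta$, every point $z$ of every cube satisfies

$$\|p^Tz\|\le L\frac{2\omega}H+\delta\frac{5\omega}\eta=\frac{7\omega\delta}\eta.$$

The map $z\mapsto p^Tz$ carries uniform measure on the torus to uniform measure on the circle. So (3) applies with $\sigma=14\omega\delta/\eta$. ∎

*Proof of Theorem 3.1(i):* Choose $\delta$ with $C_n\delta^2=\varepsilon/2$, and note that $1-\varepsilon/2\ge1/(1+\varepsilon)$. If $H\le2\omega$, the single element $h\in E$ gives the required density. Otherwise $h+1\le4H$, and it suffices to find $\Omega(H\delta^d)$ integers $s\in[0,H]$ with $v_s\ge1-C_n\delta^2$.

If $\nu\le d-1$, Lemmas 3.2 and 3.3(a) supply at least $H\delta^{\nu+1}\ge H\delta^d$ of them. So assume $\nu=d$. There is then at most one real eigenvalue, and

$$v_s=\sum_{j=0}^d\operatorname{Re}\big(\xi_je^{(\alpha_j+2\pi i\theta_j)s}\big),$$

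where $\theta_0=0$ and $\xi_0$ is real, possibly zero. The envelope $M(t)=\sum_j|\xi_j|e^{\alpha_jt}$ is convex, and $M(0)\ge v_0=1$.

Choose $y\in\mathbb R^d$ so that each $\xi_je^{2\pi iy_j}$ is real and has the sign of $\xi_0$, taken as positive if $\xi_0=0$. Since $\cos2\pi t\ge1-20t^2$,

$$|v_s|\ge M(s)\big(1-20\|s\theta-y\|^2\big).\tag{4}$$

Define

$$\tau:=\frac{M(H/2)+M(-H/2)}2-1=\big(M(0)-1\big)+\sum_j|\xi_j|\Big(\cosh\frac{\alpha_jH}2-1\Big),\tag{5}$$

and let $\eta=\min\{1,\sqrt\tau\}$. All terms on the right of (5) are nonnegative. One of $M(\pm H/2)$ is at least $1+\tau\ge M(0)$. By convexity, $M\ge1+\eta^2$ on an interval $I$ equal to $[H/2,H]$ or $[-H,-H/2]$.

If $\eta>0$, the hypothesis of Lemma 3.3(b) holds. Indeed, an integer $s\in I$ with $\|s\theta-y\|\le\eta/10$ would give $|v_s|\ge(1+\eta^2)(1-\eta^2/5)>1$ by (4).

If $\eta=1$, Lemmas 3.2 and 3.3(b) finish the proof. Suppose $\eta<1$, so that $\tau=\eta^2$ and $M(0)\le2$. For real $a,b$ and $0\le t\le1$, we have

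$$|\cosh(a+ib)-1|=(\cosh a-1)+(1-\cos b),\qquad \cosh(ta)-1\le t^2(\cosh a-1).$$

Together with (5), these give, for $0\le s\le H/2$,

$$1-\frac{v_s+v_{-s}}2\le\Big(\frac{2s}H\Big)^2\eta^2+40\|s\theta\|^2.\tag{6}$$

Let $L=\delta H/\eta$ if $\eta\ge2\delta$, and $L=H/2$ otherwise. For $s\in B(L,\delta)$, the right side of (6) is at most $44\delta^2$, so $v_s\ge1-88\delta^2\ge1-C_n\delta^2$. Finally, $|B(L,\delta)|=\Omega(H\delta^d)$, by Lemma 3.3(b) in the first case and Lemma 3.3(a) in the second. ∎

The lower bounds here and in the next section use the function

$$g(t)=te^{1-t},\qquad t\ge0.$$

It increases from $0$ to $g(1)=1$ and then decreases to $0$, with $g''(1)=-1$. The sequence $g(k/h)$ has order two.

*Proof of Theorem 3.1(ii):* Let $K$ be a schedule and put $\sigma=d\varepsilon$. For small $\varepsilon$, Bertrand's postulate gives distinct primes $q_1,\ldots,q_{d-1}$ between $2^{-d}\sigma^{-1/2}$ and $\sigma^{-1/2}$. Let $Q$ be their product. For $1\le h\le r$, the sequence

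$$u_k=g(k/h)+\sum_{j=1}^{d-1}\cos\frac{2\pi(k-h)}{q_j}$$

has order $2d\le n$, and $u_h=d$. By (2), some $k\in K$ has $|u_k|\ge d-\sigma$. Since $u_k\ge-(d-1)$, this forces each of the $d$ summands to be at least $1-\sigma$. We have $1-\cos(2\pi/q_j)\ge8/q_j^2>\sigma$. Hence, for small $\sigma$,

$$k\equiv h\pmod Q\qquad\text{and}\qquad|k-h|\le2\sqrt\sigma\,h.\tag{7}$$

Let $R$ be a power of two with $Q/\sqrt\sigma\le R\le r/2$. Each of the $R$ integers $h\in[R,2R)$ satisfies (7) with some $k\in K\cap[R/2,4R]$. A single $k$ serves at most $8\sqrt\sigma R/Q+1\le9\sqrt\sigma R/Q$ of them. Therefore

$$|K\cap[R/2,4R]|\ge\frac Q{9\sqrt\sigma}=\Omega(\varepsilon^{-d/2}).$$

As $Q/\sqrt\sigma\le\varepsilon^{-d/2}\le\sqrt r$, there are $\Omega(\log r)$ choices of $R$. Each $k$ lies in at most four of the intervals $[R/2,4R]$, and the bound follows. ∎

## IV. A Jump Between Dimensions Three and Four

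One logarithm in Theorem 2.3 counts time scales, and the other comes from the union bound. Whether the second is needed depends on the dimension. Up to dimension three, the envelope of an oscillation is convex, so inspections at other time scales help to detect it. From dimension four on, an oscillation can be confined to a single time scale, as in Example 2.1.

*Theorem 4.1:* Fix $n$ and $\gamma>1$. As $r\to\infty$,

$$N(n,\gamma,r)=\begin{cases}\Theta(1)&\text{if }n=1,\\ \Theta(\log r)&\text{if }n=2,3,\\ \Theta(\log^2r)&\text{if }n\ge4.\end{cases}$$

*Proof:* For $n=1$, the sequence $|u_k|$ is monotone, so $\{0,r\}$ is a schedule. The upper bound for $n\ge4$ follows from Theorem 3.1(i). Three bounds remain.

**Lower bound for $n\ge2$.** Let $K$ be a schedule. Fix an integer $\Lambda\ge2$ such that $g\le1/(2\gamma)$ outside $[1/\Lambda,\Lambda]$. Consider the disjoint windows $[h/\Lambda,\Lambda h]$, where $h=\Lambda^{3i}\le r/2$ and $i\ge1$. Applying (2) to $g(k/h)$ shows that $K$ meets each window. So $|K|=\Omega(\log r)$.

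**Lower bound for $n\ge4$.** Let $k_1,\ldots,k_t$ be the elements of $K$ in the window of $h$, and let $Q=\lceil2\pi\gamma\rceil$. Suppose that $h>Q^t$. Dirichlet's pigeonhole argument, applied to the $h$ points $(jk_1/h,\ldots,jk_t/h)$ modulo one with $0\le j<h$, gives an integer $1\le j<h$ such that $\|jk_l/h\|\le1/Q$ for all $l$.

The sequence

$$u_k=g(k/h)\sin(\pi jk/h)$$

has order four. It satisfies $|u_k|\le1/(2\gamma)$ on all of $K$, because the sine is small at $k_1,\ldots,k_t$ and $g$ is small outside the window.

On the other hand, as $k$ runs over $\{h,\ldots,2h-1\}$, the number $jk/h$ runs over a nontrivial subgroup of $\mathbb R/\mathbb Z$. Every such subgroup meets $[1/3,2/3]$. At the corresponding time,

$$|u_k|\ge g(2)\frac{\sqrt3}2=\frac{\sqrt3}e>\frac12,$$

contradicting (2). Thus $t\ge\log h/\log Q$. Summing over the windows gives $|K|=\Omega(\log^2r)$.

**Upper bound for $n\le3$.** It is enough to treat $n=3$. Choose $\delta$ with $C_3\delta^2=1-1/\gamma$, and set

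$$Q=\lceil1/\delta\rceil,\qquad q=Q!,\qquad R=4qQ,\qquad L=2RQ.$$

Let

$$K_r=\{l2^j+i\mid 0\le l,i\le L,\ j\ge0\}\cap[0,r],\qquad K=K_r\cup(r-K_r).$$

Then $|K|=O(L^2\log r)$, and $L$ depends only on $\gamma$.

Let $u$ be generic, scaled so that $\max_{0\le k\le r}|u_k|=u_{k^*}=1$, and put $h=\min\{k^*,r-k^*\}$. We must find $k\in K$ with $|u_k|\ge1/\gamma$. If $h\le L$, then $k^*\in K$, so assume $h>L$.

Suppose first that there is a nonreal eigenvalue. Write $u_k=\xi_0\lambda_0^k+\operatorname{Re}(\xi_1\lambda_1^k)$ with $\xi_0,\lambda_0$ real, and let $2\pi\theta=\arg\lambda_1^2$. The convex function $|\xi_0||\lambda_0|^t+|\xi_1||\lambda_1|^t$ is at least 1 at $k^*$, and hence on $[0,k^*]$ or on $[k^*,r]$. Reversing time if necessary, assume the former. As in (4), there is $y\in\mathbb R$ such that

$$|u_{2s}|\ge1-20\|s\theta-y\|^2\qquad\text{for }0\le2s\le k^*.$$

We are done if some $2s\in K\cap[0,k^*]$ has $\|s\theta-y\|\le\delta$. Assume there is none. We claim that

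$$\|q\theta\|\le R/h.\tag{8}$$

Let $j^*\ge0$ be the largest integer with $R2^{j^*+1}\le k^*$. Fix $0\le j\le j^*$ and put $\psi=2^j\theta$. By assumption, none of the points $l\psi$, $0\le l\le R$, is within $\delta$ of $y$ modulo one. Dirichlet's theorem gives $1\le b\le Q$ with $\|b\psi\|\le\delta$. The points $0,b\psi,\ldots,4qb\psi$ advance around the circle in steps of length $\|b\psi\|$, and they cannot complete a turn. Hence $4q\|b\psi\|<1$. Since $b$ divides $q$, we obtain

$$\|2^jq\theta\|<1/4\qquad\text{for }j=0,\ldots,j^*.$$

Now $\|2z\|=2\|z\|$ whenever $\|z\|\le1/4$. It follows that $\|q\theta\|<2^{-j^*-2}<R/k^*$, which proves (8).

We may therefore assume that either all eigenvalues are real or (8) holds. Choose $j$ with $L2^{j-1}\le h<L2^j$. The $2q$ consecutive integers starting at $\lfloor h/2^j\rfloor2^j$ lie within $(2+2q)h/L$ of $h$ and belong to $K_r$. Using this block or its reflection, we find $k=k^*+2s\in K$ such that $q$ divides $s$ and

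$$|s|\le(1+q)h/L\le\delta\lfloor h/2\rfloor.$$

In the nonreal case, (8) also gives $\|s\theta\|\le(|s|/q)(R/h)\le2R/L\le\delta$. The shifted sequence $(u_{k^*-h+l})_{l\ge0}$ peaks at $h$, so Lemma 3.2 yields $u_k\ge1-C_3\delta^2=1/\gamma$. ∎

The sequences in the two lower bounds come from matrices with $\rho(G)<1$. Restricting to asymptotically stable dynamics therefore does not improve the orders $\log r$ and $\log^2r$.

## V. Schedules of Polynomial Size in High Dimension

We now let $n$ grow. For the upper bound, we use the shift-invariance argument of Borwein and Erdélyi [11], applied to a power of the sequence as in Barvinok [12].

For the lower bound, we use a theorem of Katz [13]. Let $q$ be prime, let $p\ge2$, let $\zeta$ generate the field $\mathbb F_{q^p}$ over $\mathbb F_q$, and let $\chi$ be a nontrivial multiplicative character of $\mathbb F_{q^p}$. Then

$$\Big|\sum_{t\in\mathbb F_q}\chi(t-\zeta)\Big|\le(p-1)\sqrt q.\tag{9}$$

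Andersson [14] used this estimate in a similar way for power sum problems.

*Theorem 5.1:* Let $p\ge1$ be an integer and let $D=\binom{n+p-1}p$.

(i) If $\gamma^{2p}\ge2D$, then $1/(2D)$ is a peak density for $(n,\gamma)$. Hence $N(n,\gamma,r)=O(nD\log^2r)$, with an absolute constant. In particular,
$$N(n,\sqrt{2n},r)=O(n^2\log^2r).$$

(ii) If $p\ge2$, $1<\gamma\le\sqrt n/(2p)$, and $r\ge n^p$, then $N(n,\gamma,r)\ge(n/4)^p-1$.

Consequently, $N(n,\gamma(n),r)$ is bounded by a polynomial in $n$ and $\log r$, for all large $n$ and all $r$, if and only if $\liminf_{n\to\infty}\gamma(n)/\sqrt n>0$.

*Proof:* (i) Let $u$ be generic and peak at $h$. The sequence $(u_k^p)_{k\in\mathbb Z}$ lies in a complex space $W$ spanned by at most $D$ geometric sequences with nonzero ratios. This space is invariant under shifts in both directions.

Let $\Pi$ be the orthogonal projector of $\mathbb C^{h+1}$ onto the restriction of $W$ to $\{0,\ldots,h\}$. Its trace is at most $D$, so some diagonal entry satisfies $\Pi_{jj}\le D/(h+1)$. By the Cauchy–Schwarz inequality,

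$$|w_j|^2\le\frac D{h+1}\sum_{l=0}^h|w_l|^2\qquad\text{for all }w\in W.$$

Take $w_l=u_{h-j+l}^p$. The indices $h-j+l$ lie in $[0,2h]$ and $w_j=1$, so

$$\frac{h+1}D\le|E|+(h+1)\gamma^{-2p}.$$

Thus $|E|\ge(h+1)/(2D)$, and Theorem 2.3 applies.

(ii) Choose a prime $q$ with $n/4<q\le n/2$, and a character $\chi$ of order $q^p-1$. For $0\le h<q^p-1$, let

$$u_k=\operatorname{Re}\sum_{t\in\mathbb F_q}\chi(t-\zeta)^{k-h}.$$

This sequence has order $2q\le n$, and $u_h=q$. If $k\not\equiv h\pmod{q^p-1}$, then $\chi^{k-h}$ is nontrivial, and (9) gives $|u_k|\le(p-1)\sqrt q<q/\gamma$. By (2), a schedule must meet every residue class modulo $q^p-1$.

For the last statement, suppose $\gamma(n)\ge\sigma\sqrt n$ for some $\sigma>0$ and all large $n$. Fix $p$ with $2/p!<\sigma^{2p}$. Since $D\sim n^p/p!$, part (i) applies for large $n$ and gives $O(n^{p+1}\log^2r)$ times.

If instead $\liminf\gamma(n)/\sqrt n=0$, then for every fixed $p\ge2$, part (ii) applies with $r=n^p$ for infinitely many $n$. As $\log r=p\log n$ and $p$ is arbitrary, no polynomial bound can hold. ∎
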